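# Mixing Times of the Gibbs Sampler for Reduced Rank Regression in Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

**Mathematical Symbols**

$M, H, N$ : numbers of input, hidden and output units
$w=(A,B)$ : parameter, where $A$ is $H\times M$ and $B$ is $N\times H$
$\Theta$, $r$ : true regression matrix and its rank
$M', H', N'$ : $M-r$, $H-r$, $N-r$
$n$ : number of training samples
$\pi_n$ : posterior distribution
$T_n$ : mixing time
$\|\cdot\|$ : Frobenius norm
$\sigma_j(\cdot)$ : $j$-th largest singular value
$I$, $E_{ij}$ : identity matrix and matrix units
$f\asymp g$ : $f/g$ is bounded above and below by positive constants

**Abstract**

The posterior distribution of reduced rank regression is usually sampled by drawing its two matrix factors in turn. We ask how the number of sweeps needed depends on the number $n$ of training samples. For all dimensions, and for every true rank smaller than the number of hidden units, we determine the exact order of the mixing time from a warm start. It is one of
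$$1,\qquad (\log n)^2,\qquad \sqrt n/\log n,\qquad \sqrt n,\qquad n/\log n,\qquad n.$$
The order $(\log n)^2$ occurs exactly when the maximum pole of the zeta function is double. Over a whole range of widths, each added hidden unit switches the order between $(\log n)^2$ and $\sqrt n/\log n$. The proof covers the posterior by product sets and transfers the problem to the general linear group of the hidden layer.

**Key words and phrases.** Reduced rank regression, non-regular learning machines, Gibbs sampler, mixing time, zeta function.

## 1 Introduction

The posterior distribution of a hierarchical learning machine concentrates on a variety with singularities, and a Markov chain has to travel along that variety. For example, consider the machine $y=(b\cdot a)x+\text{noise}$, with $a,b\in\mathbf R^H$, one input and one output. If the true function is zero, the posterior concentrates on $\{b\cdot a=0\}$. The Gibbs sampler draws $a$ given $b$, and then $b$ given $a$. We shall see that it needs about $(\log n)^2$ sweeps for $H=1$, about $\sqrt n/\log n$ sweeps for $H=2$, and a bounded number for $H\ge3$.

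Aoyagi & Watanabe (2005) obtained the stochastic complexity $\lambda\log n-(m-1)\log\log n+O(1)$ of reduced rank regression. Their blowing-up process produces the list of numbers $-(\ell(s)+1)/2$, where
$$\ell(s)+1=r(M+N-r)+sN'+(M'-s)(H'-s),\qquad 0\le s\le\min\{H',M'\}. \tag{1}$$
The largest of them is the maximum pole $-\lambda$ of the zeta function. Its order $m$ is 1 or 2, and in their first case it is decided by the parity of $M+H+N+r$. They proposed these values as a standard for judging Markov chain Monte Carlo (MCMC) calculations. The formula was extended to deep linear networks by Aoyagi (2024) and to every point of the true parameter set by Treisman (2026). For $r=0$, Tian (2026) calculated the leading constant of the Gaussian partition function.

These works measure volumes. In this paper we show that the list (1) also governs the speed of the MCMC method. The parity changes the stochastic complexity only by $\log\log n$, but it decides whether the mixing time is polylogarithmic or polynomial. In the polynomial cases, the exponent is read from the second largest number in the list, which plays no part in $\lambda$ or $m$.

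Alternating samplers for low rank matrices were used by Geweke (1996) and Salakhutdinov & Mnih (2008). For regular models, MCMC with large samples has been analyzed through asymptotic normality by Belloni & Chernozhukov (2009), Kamatani (2014) and Ascolani & Zanella (2024). That method is not available here. For singular models, Nagata & Watanabe (2008) expressed the acceptance ratio of the exchange Monte Carlo method by $\lambda$. Kamatani (2013) studied the rate at which a Gibbs sampler for a simple mixture degenerates. We know of no earlier determination of the order in $n$ of the mixing time for reduced rank regression with redundant hidden units.

Our method uses the fact that a Gibbs sampler mixes quickly on a product set. We cover the posterior by the images of a few families of product sets under $GL_H(\mathbf R)$, and estimate the cost of each generator of this group. Decomposition into overlapping pieces (Madras & Randall (2002)) and comparison through generators (Diaconis & Saloff-Coste (1993)) are known techniques. The work here lies in finding product sets for which they give the exact order.

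## 2 Bayesian learning models

This section fixes the model and the sampler.

The learning machine is
$$p(y|x,w)=(2\pi)^{-N/2}\exp\bigl(-\tfrac12\|y-BAx\|^2\bigr).$$
The inputs have a finite, positive definite matrix of second moments. The samples $(x_i,y_i)$, $1\le i\le n$, are independent and come from a fixed true parameter with $BA=\Theta$. The prior density $\psi$ is continuous and positive, and satisfies $\psi(w)\le C\exp(-c\|w\|^2)$ for some $C,c>0$. Every nondegenerate Gaussian prior is allowed.

Put $\mathcal X_n=n^{-1}\sum x_ix_i^t$, and let $\hat\Theta$ be the unconstrained least squares estimator. The posterior $\pi_n$ has the density $U_n/Z$, where
$$U_n(w)=\psi(w)\exp\Bigl(-\frac n2\bigl\|(BA-\hat\Theta)\mathcal X_n^{1/2}\bigr\|^2\Bigr),\qquad Z=\int U_n\,dw .$$
We write $\mathbf E$ for expectation under $\pi_n$.

Call the sample *$C_0$-regular* if the eigenvalues of $\mathcal X_n$ lie in $[1/C_0,C_0]$ and $\sqrt n\|\hat\Theta-\Theta\|\le C_0$. Given the inputs, the rows of $\sqrt n(\hat\Theta-\Theta)$ are centered Gaussian vectors with covariance $\mathcal X_n^{-1}$. Hence, for large $C_0$ and $n$, the sample is $C_0$-regular with probability as close to 1 as we wish.

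One *sweep* of the Gibbs sampler replaces $A$ by a draw from $\pi_n(\cdot|B)$, and then $B$ by a draw from $\pi_n(\cdot|A)$. Let $\mu_t$ be the distribution after $t$ sweeps. Fix $L\ge2$ and $0<\eta<1/2$. The *mixing time from a warm start* is
$$T_n=\min\Bigl\{t\ge1\ \Big|\ \sup_S|\mu_t(S)-\pi_n(S)|\le\eta\ \text{ for every initial distribution }\mu_0\le L\pi_n\Bigr\}.$$

## 3 Gibbs operators and Gaussian polynomials

We recall two known results. For a function $\chi(B)$, put $P\chi=\mathbf E[\,\mathbf E[\chi|A]\,|B]$. If $B$ has density $\chi$ relative to its posterior marginal, then after one sweep $(A,B)$ has relative density $\mathbf E[\chi|A]$ and $B$ has relative density $P\chi$.

**Theorem 1 (see Liu, Wong & Kong (1994))** *The operator $P$ is self-adjoint on the square integrable functions of $B$, its spectrum lies in $[0,1]$, and*
$$\langle\chi,\chi-P\chi\rangle=\min_\varphi \mathbf E(\varphi(A)-\chi(B))^2 .$$
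*The minimum is attained at $\varphi=\mathbf E[\chi|A]$.*

This holds because conditional expectations are orthogonal projections.

**Theorem 2 (Carbery & Wright (2001))** *Let $X$ be a nondegenerate Gaussian vector and $f\neq0$ a polynomial of degree at most $D$. Then, with an absolute constant $C$,*
$$\Pr\{|f(X)|\le z\,\|f(X)\|_{L^2}\}\le CDz^{1/D}\qquad(z>0).$$

Together with Markov's inequality, Theorem 2 bounds the variance of $\log|f(X)|$ by a constant depending only on $D$.

## 4 Mixing times of reduced rank regression model

In this section we state and prove the result. Define the integer $\Lambda\asymp\log n$ and the number $\varepsilon=2^{-\Lambda}$ by $\varepsilon\le n^{-1/2}<2\varepsilon$. Put
$$\rho(w)^2=1+\|A\|^2+\|B\|^2+\varepsilon^{-2}\|BA-\Theta\|^2 .$$
Throughout, $n$ is large, and $C,c$ denote positive constants independent of $n$.

**Lemma 1** *For $C_0$-regular samples and each $R\ge1$,*
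$$U_n\le Ce^{-c\rho^2}\ \text{ everywhere},\qquad U_n\ge c(R)>0\ \text{ on }\{\rho\le R\}. \tag{2}$$

*Proof.* The number $\sqrt n\|(BA-\hat\Theta)\mathcal X_n^{1/2}\|$ lies between $c\|BA-\Theta\|/\varepsilon-C$ and $C\|BA-\Theta\|/\varepsilon+C$. Now use the assumptions on $\psi$. Q.E.D.

Call a sequence of random variables $\xi_n$ *spread* if
$$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \sup_{z\in\mathbf R}\pi_n(|\xi_n-z|\le\gamma)=0 .$$
Part (a) of the next lemma is a sequential form of the weak Poincaré inequality of Röckner & Wang (2001).

**Lemma 2** *Let $\tau_n\ge1$.*

*(a) Suppose that for all uniformly bounded $\varphi_n(A)$, $\chi_n(B)$ with $\tau_n\mathbf E(\varphi_n-\chi_n)^2\to0$, there are constants $c_n$ such that $\chi_n-c_n\to0$ in probability. Then $T_n=O(\tau_n)$.*

*(b) Suppose that $\tau_n\to\infty$, that $\mathbf E\min\{1,|\xi_n(A)-\xi_n'(B)|^2\}\le C/\tau_n$, and that $\xi_n$ or $\xi'_n$ is spread. Then $T_n\ge c\tau_n$.*

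*Proof.* (a) Otherwise, along a subsequence, there are $t_n$ with $t_n/\tau_n\to\infty$ and warm starts whose distance from $\pi_n$ exceeds $\eta$ after $t_n+1$ sweeps. Let $f_n\le L$ be the initial relative density of $B$. Put $\chi_n=P^{t_n}f_n$ and $\varphi_n=\mathbf E[\chi_n|A]$. Since $z^{2t}(1-z)\le1/t$ on $[0,1]$, Theorem 1 gives $\mathbf E(\varphi_n-\chi_n)^2\le L^2/t_n$. Both functions are bounded and have mean 1, so the hypothesis gives $\mathbf E|\varphi_n-1|\to0$. But $\varphi_n$ is the relative density after $t_n+1$ sweeps, which is a contradiction.

(b) Since $\xi_n-\xi'_n\to0$ in probability, both are spread. Let $\chi$ and $\varphi$ be the truncations to $[-1,1]$ of $(\xi'_n-z)/\gamma$ and $(\xi_n-z)/\gamma$, where $z$ is chosen so that $\mathbf E\chi=0$. Take $v\in(2\eta,1)$. For a small fixed $\gamma$ we have $\mathbf E\chi^2\ge v$ and $\mathbf E(\varphi-\chi)^2\le C/\tau_n$. Start from $(1+\chi)\pi_n\le 2\pi_n$. By Theorem 1 and Jensen's inequality for the spectral measure, the distance after $t$ sweeps is at least
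$$\tfrac12\langle\chi,P^t\chi\rangle\ge\tfrac v2(1-C/\tau_n)^t .$$
This exceeds $\eta$ for $t\le c\tau_n$. Q.E.D.

**Main Theorem**

*Let $H>r$. For every $C_0$, we have $T_n\asymp\tau_n$ as $n\to\infty$, uniformly over $C_0$-regular samples, where $\tau_n$ is as follows.*

*Case (1) Let $|M-N|<H-r$ and $H+r\le M+N$.*

- *(a) If $M+H+N+r$ is even, then $\tau_n=\sqrt n/\log n$.*
- *(b) If $M+H+N+r$ is odd, then $\tau_n=(\log n)^2$.*

*Case (2) Let $H-r\le|M-N|$ and $r\ge1$.*

- *(a) If $H-r=|M-N|$, then $\tau_n=\sqrt n$.*
- *(b) If $H-r=|M-N|-1$, then $\tau_n=n/\log n$.*
- *(c) If $H-r\le|M-N|-2$, then $\tau_n=n$.*

*Case (3) Let $H\le|M-N|$ and $r=0$. Then $\tau_n=1$.*

*Case (4) Let $M+N<H+r$. Then $\tau_n=1$.*

In particular, $T_n/\tau_n$ and $\tau_n/T_n$ are bounded in probability. Case (1b) is exactly the case $m=2$ of Aoyagi & Watanabe (2005). The case $H=r$ is discussed in Remark 1.

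It is enough to treat an arbitrary sequence of $C_0$-regular samples, and we use only (2). The bounds (2) and the hypotheses of Lemma 2 are symmetric under transposition, so we assume $M\ge N$. After fixed linear changes of the input and output coordinates, we also assume $\Theta=B_*A_*$, where each of $\Theta$, $A_*$, $B_*$ has the $r\times r$ identity in its upper left corner and zeros elsewhere.

Put $d=\min\{H',M'\}$ and
$$e_j=H'+M-N+1-2j .$$
Let $k$ be the largest $j\in\{0,\dots,d\}$ with $e_j\ge0$, and put
$$e=e_k,\qquad k'=H'-k,\qquad \kappa=r+k\le\min\{H,M\}.$$
The cases then read as follows.

| Case | $e$ | $k$ and $k'$ |
|---|---|---|
| (1a) | $1$ | $k,k'\ge1$ and $M'-k=N'-k'\ge0$ |
| (1b) | $0$ | $k\ge1$ |
| (2), (3) | $M-N-H'+1\ge1$ | $k=H'$, $k'=0$ |
| (4) | $\ge2$ | $k=M'$, $k'>N'$ |

Since $\ell(j-1)-\ell(j)=e_j$, the minimum of (1) is $2\lambda=\ell(k)+1$. Also $m=2$ if $e=0$, and $m=1$ otherwise.

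From now on, $x$ and $y$ denote elements of $\mathcal D=\{1,\frac12,\frac14,\dots,\varepsilon\}$, and constants do not depend on them. For $\alpha\ge0$, the *level* $[\alpha]$ is the smallest element of $\mathcal D$ which is at least $\min\{\alpha,1\}$. Put $\alpha_j=\sigma_{r+j}(A)$ for $1\le j\le d$. Let $B_D$ consist of the last $N'$ rows of $B$. In Case (1a), put $\beta=\sigma_{k'}(B_D)$.

Next we define the product sets. Call the hidden units $1,\dots,r$ *true* and the others *spare*. A *box* $Q$ consists of widths $a_i,b_i\in[\varepsilon,1]$ for $1\le i\le H$, and a set $J$ of at most $N$ units containing the true ones, such that

- $a_i=b_i=\varepsilon$ for true units, and $a_ib_i\le\varepsilon$ for spare units;
- $b_i\le b_j$ whenever $i\notin J$ and $j>\kappa$.

Put $\bar a_i=\bar b_i=1$ for true units, and $\bar a_i=a_i$, $\bar b_i=b_i$ for spare units. For $R\ge2$, let
$$\mathcal A(R)=\{A\mid\|\mathrm{row}_i(A-A_*)\|\le Ra_i\text{ for all }i\},$$
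$$\mathcal B(R)=\{B\mid\|\mathrm{col}_i(B-B_*)\|\le Rb_i\text{ for all }i\}.$$
Let $\mathcal A^\circ$ be the part of $\mathcal A(2)$ where the vectors $\mathrm{row}_i(A)/\bar a_i$, $i\le\kappa$, form a matrix with smallest singular value at least $1/2$. Let $\mathcal B^\circ(R)$ be the part of $\mathcal B(R)$ where the vectors $\mathrm{col}_i(B)/\bar b_i$, $i\in J$, form a matrix with smallest singular value at least $1/R$. If $J$ contains only the true units, then $\mathcal B^\circ(R)=\mathcal B(R)$ for large $n$.

These conditions hold when the vectors are near distinct coordinate vectors. Hence, for fixed $R$, the sets $\mathcal A^\circ$ and $\mathcal A(R)$ have volume $\asymp\prod a_i^M$, and the sets $\mathcal B^\circ(R)$ and $\mathcal B(R)$ have volume $\asymp\prod b_i^N$. Define
$$s_{ij}=\begin{cases}\min\{1,a_i/\bar a_j\},&j\le\kappa,\\ \min\{1,b_j/\bar b_i\},&j>\kappa,\end{cases}\qquad V(Q)=\frac{\prod_i a_i^Mb_i^N}{\prod_{i,j}s_{ij}} .$$

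We use three kinds of boxes.

- $Q(x)$: for spare units, $a_i=1$ if $i<\kappa$, $a_\kappa=x$, $a_i=\varepsilon$ if $i>\kappa$, and $b_i=\varepsilon/a_i$. The set $J$ consists of the true units. When $k=0$ we use only $Q(1)$, in which every spare unit has $a_i=\varepsilon$.
- $Q(x,y)$, for $y\le x$ in Case (1a): change $Q(x)$ by setting $a_{\kappa+1}=y$ and $b_{\kappa+1}=\varepsilon/y$, and add the units $\kappa+1,\dots,H$ to $J$.
- $Q_0$, in Case (4), where $\kappa=M$: change $Q(1)$ by setting $b_i=\varepsilon$ for $i>M+N'$, and add the units $M+1,\dots,M+N'$ to $J$.

For the first two kinds, $a_i/\bar a_j=b_j/\bar b_i$ for all $i,j$. Write $x_j=a_{r+j}$, which is nonincreasing in $j$. Then $\prod s_{ij}=\varepsilon^{r^2+rH'}\prod_{i>j}(x_i/x_j)$, and therefore $V=\varepsilon^{r(M+N-r)+N'H'}\prod_{j=1}^{H'}x_j^{e_j}$. In passing from $Q(1)$ to $Q_0$, each changed width multiplies both the numerator and the denominator of $V$ by $\varepsilon^N$. Thus
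$$V(Q(x))=\varepsilon^{2\lambda}x^e,\qquad V(Q(x,y))=\varepsilon^{2\lambda}\,\frac{x\varepsilon}{y},\qquad V(Q_0)=\varepsilon^{2\lambda}. \tag{3}$$

The group $G=GL_H(\mathbf R)$ acts by $h\cdot(A,B)=(hA,Bh^{-1})$. Let $dh$ be its Haar measure, which is invariant under left and right translations and under inversion. For a compact $K\subset G$ and a set $S$ of parameters, let $[K,S]$ be the image under $(h,w)\mapsto h\cdot w$ of $dh|_K$ times the uniform distribution on $S$. Its density at $w$ is
$$\frac1{\mathrm{vol}\,S}\int_K\mathbf 1\{h^{-1}\cdot w\in S\}\,|\det h|^{N-M}dh . \tag{4}$$

The proof of Main Theorem rests on three more lemmas.

**Lemma 3** *Fix $K$ and $R$.*

*(a) For every box, $[K,\mathcal A^\circ\times\mathcal B^\circ(R)]$ has density at most $C/V(Q)$ and is supported in $\{\rho\le C\}$. For $Q(x)$ and $Q(x,y)$ with $k\ge1$, we have $\alpha_k\asymp x$ on the support.*

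*(b) There are $K'$ and $R'$ such that, for every $Q=Q(x)$, the density of $[K',\mathcal A(R')\times\mathcal B(R')]$ is at least $c/V(Q)$ on $K\cdot(\mathcal A(R)\times\mathcal B(R))$.*

*Proof.* (a) Each hidden unit contributes $O(\varepsilon)$ to $BA-B_*A_*$, so $\rho\le C$. For $Q(x)$ and $Q(x,y)$, the rows $\kappa,\dots,H$ of $A\in\mathcal A^\circ$ are $O(x)$, and its first $\kappa$ rows have smallest singular value at least $x/2$. Hence $\sigma_\kappa(hA)\asymp x$.

Take a point $h_0\cdot(A,B)$ with $h_0\in K$ and $(A,B)\in\mathcal A^\circ\times\mathcal B^\circ(R)$. Substitute $u=h^{-1}h_0$ in (4). We must show that the set of $u\in K^{-1}K$ with
$$(\tilde A,\tilde B):=u\cdot(A,B)\in\mathcal A^\circ\times\mathcal B^\circ(R)$$
has measure at most $C\prod s_{ij}$. The matrix $X=u-I$ is bounded and satisfies
$$\tilde BX=B-\tilde B,\qquad XA=\tilde A-A .$$

Let $j>\kappa$. The first equation gives $\sum_iX_{ij}\,\mathrm{col}_i(\tilde B)=O(b_j)$. The terms with $i\notin J$ are $O(b_i)=O(b_j)$. The condition defining $\mathcal B^\circ(R)$ then gives $|X_{ij}|\bar b_i\le Cb_j$ for $i\in J$. So $|X_{ij}|\le Cs_{ij}$ for all $i$.

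Now fix the columns $j>\kappa$ of $X$. The second equation determines $\sum_{j\le\kappa}X_{ij}\,\mathrm{row}_j(A)$ up to $O(a_i)$. By the condition defining $\mathcal A^\circ$, each $X_{ij}$ with $j\le\kappa$ lies in an interval of length $Cs_{ij}$. Fubini's theorem gives the bound.

(b) Here $s_{ij}=\min\{1,a_i/\bar a_j\}=\min\{1,b_j/\bar b_i\}$ for all $i,j$. Since $a_l\le\bar a_l$, we have $s_{il}s_{lj}\le s_{ij}$. Suppose $|(u-I)_{ij}|\le s_{ij}/(2H)$. The Neumann series gives $|(u^{-1}-I)_{ij}|\le s_{ij}$. On $\mathcal A(R)\times\mathcal B(R)$, the element $u$ therefore changes row $i$ of $A$ by $O(\sum_js_{ij}\bar a_j)=O(a_i)$, and column $j$ of $B$ by $O(\sum_i\bar b_is_{ij})=O(b_j)$. These $u$ lie in a fixed compact subset of $G$ and have measure at least $c\prod s_{ij}$. Apply (4). Q.E.D.

The next proof combines a block reduction like that of Aoyagi & Watanabe (2005) with integration over singular values, as in Treisman (2026).

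**Lemma 4** *We have $Z\asymp\int e^{-c\rho^2}dw\asymp\varepsilon^{2\lambda}\Lambda^{m-1}$. For each $q\ge0$ we have $\mathbf E\rho^q\le C$ and*
$$\mathbf E\bigl[\rho^q;[\alpha_j]=x\bigr]\le C\,x^{e_j}\Big/\sum_{y\in\mathcal D}y^{e_j}\qquad(1\le j\le d). \tag{5}$$
*In Case (1a), also*
$$\mathbf E\bigl[\rho^q;[\alpha_k]=x,\ [\beta]=y\bigr]\le Cxy . \tag{6}$$

*Proof.* Lemma 3(a) shows that the support of the measure attached to $Q(x)$ has volume at least $cV(Q(x))$. A point lies in boundedly many of these supports, since $\alpha_k\asymp x$ there. By (2) and (3), $Z\ge c\varepsilon^{2\lambda}\Lambda^{m-1}$.

For the upper bounds, let $\rho\le R\le1/(2\varepsilon)$, and write $C_R$ for any bound of the form $CR^C$. Let $A_L$ be the first $r$ columns of $A$, and $B_U$ the first $r$ rows of $B$. Then $\|B_UA_L-I\|\le R\varepsilon$ and $\sigma_r(A_L)\ge1/(2R)$. Thus $(A_L,B_U)$ lies in a set of volume at most $C_R\varepsilon^{r^2}$.

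Complete $A_L$ to a square matrix $h$ by an orthonormal basis of $\ker B_U$. (If $r=0$, take $h=I$.) Then $\|h\|,\|h^{-1}\|\le C_R$, and
$$h^{-1}A=\begin{pmatrix}I&A_3\\0&A_4\end{pmatrix},\quad Bh=\begin{pmatrix}B_UA_L&0\\B_3&B_4\end{pmatrix},\quad \|A_3\|,\|B_3\|,\|B_4A_4\|\le2R\varepsilon. \tag{7}$$
For fixed $(A_L,B_U)$, the change to the variables $A_3,A_4,B_3,B_4$ is linear, with Jacobian between $1/C_R$ and $C_R$. Moreover, $\alpha_j/C_R\le\sigma_j(A_4)\le C_R\alpha_j$.

Suppose $[\alpha_j]=x_j$ for $j\le d$, and put $x_j=\varepsilon$ for $j>d$. Under Lebesgue measure, the singular values of $A_4$ have density
$$C\prod_j\sigma_j^{|H'-M'|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\le C\prod_j\sigma_j^{H'+M'-2j}$$
(Muirhead (1982)). So $A_4$ lies in a set of volume at most $C_R\prod_{j\le d}x_j^{H'+M'+1-2j}$. Given $A_4$, rotate the spare coordinates so that its rows are orthogonal, with nonincreasing norms. Then (7) gives
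$$\|\mathrm{row}_j(A_4)\|\le C_Rx_j,\qquad\|\mathrm{col}_j(B_4)\|\le C_R\,\varepsilon/x_j . \tag{8}$$
Consequently
$$\mathrm{vol}\{\rho\le R,\ [\alpha_j]=x_j\ (j\le d)\}\le C_R\,\varepsilon^{r(M+N-r)+dN'}\prod_{j\le d}x_j^{e_j}. \tag{9}$$

The sum $\sum_{x\in\mathcal D}x^{e_j}$ has order $1$, $\Lambda$ or $\varepsilon^{e_j}$ according as $e_j$ is positive, zero or negative. Also $\sum_{j=k+1}^d(e_j+N')=(H'-k)(M'-k)$. Hence the sum of the right side of (9) over $\mathcal D^d$ is at most $C_R\varepsilon^{2\lambda}\Lambda^{m-1}$.

Now sum over the dyadic shells $R/2<\rho\le R$, with the weights $R^qe^{-cR^2/4}$. The region $\rho>1/(2\varepsilon)$ contributes $O(e^{-c'/\varepsilon^2})$ for some $c'>0$, which is negligible. This proves all assertions except (6).

For (6), suppose also $[\beta]=y$. Then $\sigma_{k'}(B_4)\le C_Ry$. Put $v=\varepsilon/x_{k+1}$. Divide the last $k'$ columns of $B_4$ by their bounds in (8). We obtain an $N'\times k'$ matrix whose columns lie in the unit ball and whose smallest singular value is at most $C_Ry/v$. One column is then within $C_Ry/v$ of the span of the others. So (9) gains the factor $\min\{1,y/v\}^{N'-k'+1}$.

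If $k'=N'$, then $k=d$ and $v=1$, and the factor is $y$. If $k'<N'$, then $k<d$ and $e_{k+1}=-1$, so the level $x_{k+1}$ has normalized weight $\asymp v$. The sum over dyadic $v$ of $v\min\{1,y/v\}^2$ is at most $Cy$. Since $e_k=1$, we get (6). Q.E.D.

**Lemma 5** *For every $\delta>0$ there are $K,R,C$ such that $\pi_n\le C\nu_n$ outside a set of $\pi_n$-probability at most $\delta$. Here $\nu_n$ is the measure $[K,\mathcal A(R)\times\mathcal B(R)]$ for $Q(1)$ if $e>0$, and is the average over $x\in\mathcal D$ of these measures for $Q(x)$ if $e=0$.*

*Proof.* By Lemma 4, for a large fixed $R_0$ the following hold with probability at least $1-\delta$: $\rho\le R_0$; $\alpha_j\ge1/R_0$ whenever $e_j>0$; and $\alpha_j\le R_0\varepsilon$ whenever $e_j<0$. Put $x=[\alpha_k]$ if $e=0$, and $x=1$ otherwise.

By (7) and (8), such a point lies in $K_1\cdot(\mathcal A(R_1)\times\mathcal B(R_1))$ for the box $Q(x)$, with fixed $K_1$ and $R_1$. By Lemma 3(b) and (3), for suitable $K$ and $R$ the density of $\nu_n$ there is at least $c\varepsilon^{-2\lambda}\Lambda^{1-m}\ge c/Z$. The density of $\pi_n$ is at most $C/Z$. Q.E.D.

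**Proof of Main Theorem**

*(Upper bound)*

We verify the hypothesis of Lemma 2(a), omitting the index $n$. Let $\varphi(A)$ and $\chi(B)$ be uniformly bounded. Put $\mathcal E=\mathbf E(\varphi-\chi)^2$ and assume $\tau_n\mathcal E\to0$.

For a box $Q$, let $F_Q(h)$ be the average of $\varphi(hA)$ over $A\in\mathcal A^\circ$. It depends on $Q$ only through the widths $a_i$. Write $F_x=F_{Q(x)}$ and $F=F_1$. Then $F_{Q(x,\varepsilon)}=F_x$ and $F_{Q_0}=F$. Let $\|\cdot\|_K$ be the norm of $L^2(K,dh)$.

*Step 1. Comparison of boxes.* Jensen's inequality, Lemma 3(a), (2), (3) and Lemma 4 give
$$\int_K\ \mathop{\mathrm{avg}}_{B\in\mathcal B^\circ(R)}\bigl(\chi(Bh^{-1})-F_Q(h)\bigr)^2dh\le C\,\omega(Q)^2 . \tag{10}$$
In Case (4) we may take $\omega(Q(1))^2=\omega(Q_0)^2=\mathcal E$. In the other cases we may take
$$\omega(Q(x))^2=\Lambda^{m-1}x^{-e}\mathcal E_x,\qquad\omega(Q(x,y))^2=\frac{y}{x\varepsilon}\,\mathcal E_x,$$
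where $\mathcal E_x=\mathbf E[(\varphi-\chi)^2;\ x/C_1\le\alpha_k\le C_1x]$. Each argument below stays within a fixed compact subset of $G$, and we choose $C_1$ large enough for that set. Note that
$$\mathcal E_x\le\mathcal E,\qquad\sum_{x\in\mathcal D}\mathcal E_x\le C\mathcal E. \tag{11}$$

Suppose that the widths of two boxes $Q$ and $Q'$ agree within a factor 2, that $u$ lies in a fixed compact set, and that $\mathcal B^\circ_{Q'}(2)u^{-1}\subset\mathcal B^\circ_Q(R)$ for a fixed $R$. Then
$$\|F_{Q'}(\cdot\,u)-F_Q\|_K\le C\bigl(\omega(Q)+\omega(Q')\bigr). \tag{12}$$
Indeed, consider the average of $\chi(Bh^{-1})$ over $B\in\mathcal B^\circ_{Q'}(2)u^{-1}$. This set occupies at least a fixed fraction of $\mathcal B^\circ_Q(R)$, so by (10) the average is within $C\omega(Q)$ of $F_Q(h)$ in $L^2(K)$. By (10) for $Q'$ and $Ku$, it is within $C\omega(Q')$ of $F_{Q'}(hu)$.

With $u=I$ and $R=4$, (12) applies to boxes of the same kind at neighboring levels. Summing over levels, and using (11) and the Cauchy–Schwarz inequality when $e=0$, we obtain in Cases (1)–(3)
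$$\|F_x-F\|_K\le\begin{cases}C\Lambda\sqrt{\mathcal E},&e=0,\\ C\sqrt{\mathcal E/x^e},&e>0.\end{cases} \tag{13}$$
In Case (1a), summing over $\varepsilon\le y\le x$ gives
$$\|F_{Q(x,x)}-F_x\|_K\le C\sqrt{\mathcal E_x/\varepsilon}. \tag{14}$$

*Step 2. Invariance under $G$.* Let $\Gamma$ be the set of $u\in G$ such that $\|F(\cdot\,u)-F\|_K\to0$ for every compact $K$. It is a subgroup, and we show that $\Gamma=G$.

For $i\ne j$, put $u_{ij}(\theta)=I+\theta E_{ij}$. We write $u_{ij}\subset\Gamma$ if $u_{ij}(\theta)\in\Gamma$ for all real $\theta$. The map $B\mapsto Bu_{ij}(\theta)^{-1}$ subtracts $\theta$ times column $i$ from column $j$. Hence (12) applies with $Q=Q'=Q(x)$ and $u=u_{ij}(\theta)$ whenever
$$|\theta|\,\bar b_i\le Cb_j. \tag{15}$$
It also applies to the diagonal matrix that multiplies one spare coordinate by a nonzero constant, so these diagonal matrices belong to $\Gamma$.

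For distinct $i,l,j$, the commutator of $u_{il}(\theta)$ and $u_{lj}(1)$ is $u_{ij}(\theta)$, and the elementary matrices generate $SL_H(\mathbf R)$. It is therefore enough to find one unit $l$ such that $u_{il},u_{li}\subset\Gamma$ for all $i\ne l$.

In Case (3), all the widths $b_i$ of $Q(1)$ equal $\varepsilon$ and there are no true units. So (15) holds for all $i,j$, and we are done.

In Case (4), take $l=H$. In $Q(1)$ we have $b_H=1$, so $u_{iH}\subset\Gamma$. In $Q_0$ we have $b_H=\varepsilon$, so $u_{Hi}(\theta)$ changes $B$ by $O(\varepsilon)$. The columns in $J$ have $\bar b_j=1$, so their smallest singular value stays at least $1/4$. Thus (12) applies to $Q_0$. Since $F_{Q_0}=F$, we get $u_{Hi}\subset\Gamma$.

In Cases (1) and (2), take $l=\kappa$. In $Q(1)$ we have $\bar b_\kappa=\varepsilon$, so $u_{\kappa i}\subset\Gamma$. It remains to treat $u=u_{i\kappa}(\theta)$. Write it as a product of $x/\varepsilon$ copies of $u_{i\kappa}(\theta\varepsilon/x)$. Each factor satisfies (15) for $Q(x)$, and all partial products lie in a fixed compact set. Hence, with a fixed compact $K'$,
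$$\|F(\cdot\,u)-F\|_K\le2\|F_x-F\|_{K'}+C\,\frac x\varepsilon\,\omega(Q(x)). \tag{16}$$
By (11), there is a level $x_*\ge\sqrt\varepsilon$ with $\mathcal E_{x_*}\le C\mathcal E/\Lambda$. We choose $x$ in (16) as follows, and use (13).

| Case | $e$ | $x$ | bound for the square of (16) |
|---|---|---|---|
| (1b) | $0$ | $\varepsilon$ | $C\Lambda^2\mathcal E$ |
| (2a) | $1$ | $\varepsilon$ | $C\mathcal E/\varepsilon$ |
| (2b) | $2$ | $x_*$ | $C\mathcal E/\varepsilon+C\mathcal E/(\varepsilon^2\Lambda)$ |
| (2c) | $\ge3$ | $1$ | $C\mathcal E/\varepsilon^2$ |

Each bound is $O(\tau_n\mathcal E)$, so $u\in\Gamma$.

In Case (1a) we use two spare units. In $Q(x,x)$ we have $b_\kappa=b_{\kappa+1}$, and $u'=u_{\kappa+1,\kappa}(\theta)$ changes only column $\kappa$, which is not in $J$. So (12) applies to $Q(x,x)$ and $u'$. Combining it with (13) and (14) at $x=x_*$ gives
$$\|F(\cdot\,u')-F\|_K^2\le C\mathcal E/\sqrt\varepsilon+C\mathcal E/(\varepsilon\Lambda)=O(\tau_n\mathcal E).$$
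Thus $u_{\kappa+1,\kappa}\subset\Gamma$. In $Q(1)$ we have $b_{\kappa+1}=1$, so $u_{i,\kappa+1}\subset\Gamma$. Commutators now give $u_{i\kappa}\subset\Gamma$ for all $i\neq\kappa$. Therefore $\Gamma=G$ in every case.

*Step 3. Conclusion.* By bounded convergence,
$$\int_K\int_K(F(h')-F(h))^2\,dh\,dh'\le\int_{K^{-1}K}\|F(\cdot\,u)-F\|_K^2\,du\to0 .$$
Let $c_n$ be the mean of $F$ over one fixed compact set of positive measure. Then $\|F-c_n\|_K\to0$ for every $K$. If $e=0$, (13) gives $\max_x\|F_x-c_n\|_K\to0$ as well. By (10) and (11), $\int(\chi-c_n)^2d\nu_n\to0$ for each measure $\nu_n$ of Lemma 5. That lemma gives $\chi-c_n\to0$ in $\pi_n$-probability. Hence $T_n=O(\tau_n)$.

*(Lower bound)*

In Cases (3) and (4) we have $T_n\ge1$ by definition. In the other cases we apply Lemma 2(b). By Lemma 5, a sequence is spread if its law under each $\nu_n$ converges weakly to a measure without atoms.

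*Case (1b).* Let $\Delta(A)$ be the sum of the squares of the $\kappa\times\kappa$ minors of $A$, and put $\xi=\log\Delta(A)/\log\varepsilon^2$. Let $\pi'$ be the probability measure with density proportional to the function $e^{-c\rho^2}$ in (2). By Lemma 4, $\pi_n\le C\pi'$. Under $\pi'$, the conditional law of $A$ given $B$ is Gaussian. Let $\xi'(B)$ be the conditional mean of $\xi$ under $\pi'$. Theorem 2 gives $\mathbf E(\xi-\xi')^2\le C/\Lambda^2$.

We have $\Delta\asymp\prod_{i\le\kappa}\sigma_i(A)^2$. On the event used in the proof of Lemma 5, $\sigma_i(A)\asymp1$ for $i<\kappa$. So on this event, $|\xi-z|\le\gamma$ confines $[\alpha_k]$ to at most $2\gamma\Lambda+O(1)$ levels. By (5), each level has probability at most $C/\Lambda$. Hence $\xi$ is spread.

*Case (2).* Here $\kappa=H$, so almost surely $AA^+=I$, where $A^+$ is the Moore–Penrose inverse. Put
$$\xi=\|\mathrm{row}_1(\Theta A^+)\|,\qquad\xi'=\|\mathrm{row}_1(B)\| .$$
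Since $B-\Theta A^+=(BA-\Theta)A^+$, we have $|\xi-\xi'|\le\rho\varepsilon/\alpha_k$. By (5),
$$\mathbf E\min\{1,|\xi-\xi'|^2\}\le C\sum_{x\in\mathcal D}(\varepsilon/x)^2x^e .$$
The sum has order $\varepsilon$ for $e=1$, $\varepsilon^2\Lambda$ for $e=2$, and $\varepsilon^2$ for $e\ge3$. In each case this is the order of $1/\tau_n$.

In the box $Q(1)$ we have $B=B_*+O(\varepsilon)$. Since $r\ge1$, it follows that $\xi'=\|\mathrm{row}_1(h^{-1})\|+O(\varepsilon)$ under $\nu_n$. Hence $\xi'$ is spread.

*Case (1a).* Let $\Pi_A$ be the orthogonal projection onto the first $\kappa$ left singular vectors of $A$. Let $\Pi_B$ be the orthogonal projection onto the first $k'$ right singular vectors of $B_D$. Since $\|B_DA\|\le\rho\varepsilon$ and $\kappa+k'=H$,
$$\|\Pi_A+\Pi_B-I\|=\sqrt2\,\|\Pi_B\Pi_A\|\le\frac{\sqrt2\,\rho\varepsilon}{\alpha_k\beta}. \tag{17}$$
Put $\xi=(\Pi_A)_{11}$ and $\xi'=1-(\Pi_B)_{11}$. By (6),
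$$\mathbf E\min\{1,|\xi-\xi'|^2\}\le C\sum_{x,y\in\mathcal D}xy\min\Bigl\{1,\frac{\varepsilon^2}{x^2y^2}\Bigr\}\le C\varepsilon\Lambda,$$
because the sum over $y$ is $O(\varepsilon)$ for each $x$.

As $n\to\infty$, a uniform point of $\mathcal A(R)$ for $Q(1)$ converges in law to a matrix whose last $k'$ rows vanish and whose first $\kappa$ rows are almost surely linearly independent. So under $\nu_n$, $\Pi_A$ converges in law to the projection onto the first $\kappa$ columns of $h$. As $0<\kappa<H$, its $(1,1)$ entry is a nonconstant rational function of $h$, and its law has no atoms. Hence $\xi$ is spread.

In every case $T_n\ge c\tau_n$. Q.E.D.

**Remark 1**

Let $H=r\ge1$, and suppose that $\psi$ is invariant under changing the sign of one hidden unit. Then $\chi=\mathrm{sign}\det B_U$ has posterior mean zero. It agrees with $\mathrm{sign}\det A_L$ whenever $\|BA-\Theta\|<1$. By (2), $Z\ge c\varepsilon^{H(M+N)}$, so this inequality fails with probability at most $e^{-cn}$. The last step in the proof of Lemma 2(b) gives $T_n\ge e^{cn}$. Thus one redundant hidden unit reduces the mixing time from at least exponential to at most linear in $n$.

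**Remark 2**

An isotropic prior makes the posterior invariant under rotations of the hidden layer. The statistics used in Cases (1b) and (2) are rotation invariant, so these lower bounds persist when parameters are identified up to rotation.

The same holds in Case (1a) if $r\ge1$. Use $\xi=\|\mathrm{row}_1(\Theta(\Pi_AA)^+)\|$ and $\xi'=\|\mathrm{row}_1(B(I-\Pi_B))\|$. Since $B\Pi_A=BA(\Pi_AA)^+$, (17) gives $|\xi-\xi'|\le C\rho^2\varepsilon/(\alpha_k\beta)$. The limit of $\xi$ under $\nu_n$ is positive and homogeneous of degree $-1$ in $h$, so $\xi$ is spread.

## 5 Discussion and Conclusion

We have determined the order of the mixing time of the Gibbs sampler for every reduced rank regression model with redundant hidden units. Table 1 shows an example. The mixing time is not monotone in the number of hidden units.

| $H$ | 2, 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|
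| $\tau_n$ | $n$ | $\frac n{\log n}$ | $\sqrt n$ | $(\log n)^2$ | $\frac{\sqrt n}{\log n}$ | $(\log n)^2$ | $\frac{\sqrt n}{\log n}$ | $1$ |

Table 1: The order of $T_n$ for $M=7$, $N=3$ and $r=1$.

Take $M\ge N$. In Cases (1) and (2), $e/2$ is the distance between the two largest of the numbers $-(\ell(s)+1)/2$, and Main Theorem gives
$$\frac{\log T_n}{\log n}\to\min\Bigl\{1,\frac e2\Bigr\}.$$

The proof suggests the following picture. In one sweep, the slow part of the factorization moves only by about $n^{-1/2}$, unless a redundant unit is weak. The posterior probability that such a unit is weak enough to allow a move of order 1 is about $n^{-e/2}$. When the pole is double, these states are no longer rare. The logarithm of the strength of one unit then performs a random walk on an interval whose length is of order $\log n$.

Three questions remain open here. First, our test functions show that the spectral gap is $O(1/\tau_n)$, but we have not proved the reverse bound, which would require control of regions of very small posterior probability. Second, we have not calculated the constant factors. Third, the lower bounds concern the whole parameter $(A,B)$, and a particular function of the product $BA$ may converge faster.
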